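# Expressivity and Size: An $n^{1/4}$ Threshold for Connected Fragments on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fragment-biased Graph Neural Networks (GNNs) can surpass every level of the Weisfeiler & Leman (WL) hierarchy, but the known argument uses the entire input as a fragment. We determine how far the fragments can shrink when any permutation-invariant rule may select them. To distinguish all $n$-node graphs of degree at most a constant $\Delta\ge3$, connected fragments with $n^{1/4}$ nodes are necessary and sufficient, up to polylogarithmic factors. The threshold is the same for all three Fragment-WL tests. The scheme attaining it is not efficient, and we show that if each node lies in only constantly many fragments, their size must be almost linear. On graphs of unbounded degree, we further prove that no selection of rings, paths and cliques makes the two lower Fragment-WL tests as powerful as 3-WL.

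## 1. Introduction

Message passing cannot recognize most substructures, so many molecular GNNs are given fragments explicitly. Wollschläger et al. (2024) classify these models by three tests, NF-WL, FR-WL and HLG-WL. Their Theorem 4.5 states that a suitable fragmentation makes all three strictly more powerful than $k$-WL for every $k$. Its proof takes all subgraphs as fragments, including the input itself. This leaves open how large the fragments have to be.

The difficulty is that their definition lets a scheme *select* among the occurrences of a substructure. A ring of length $2h$ and two rings of length $h$ defeat every scheme that takes all copies of some connected graphs with fewer than $h/2$ nodes. Yet a scheme separates this pair by marking all nodes of one graph and none of the other. No fixed pair of graphs can therefore give a lower bound for all schemes, and the selection itself can carry global information.

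We measure how much information it can carry. Call a test *complete* on a class if it distinguishes all non-isomorphic graphs in that class. Our contributions are as follows, with polylogarithmic factors omitted.

- Completeness on graphs of maximum degree three requires connected fragments of size $n^{1/4}$, even for HLG-WL. For rings, paths and cliques, the bound rises to $n^{1/3}$.
- Connected fragments of size $n^{1/4}$ make NF-WL complete on graphs of bounded degree. The exponent $1/4$ is thus exact.
- If each node lies in constantly many fragments, which is the assumption behind FragNet's linear complexity, completeness requires fragments of size $n$.
- On graphs of unbounded degree, we obtain limits that apply already to matching 3-WL.

## 2. Background

**Notation.** Graphs are finite and simple and may have node features. Logarithms are binary, and $\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. We write $\mathcal S_n$ for the class of connected graphs with at most $n$ nodes, maximum degree at most three and constant features.

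**Weisfeiler & Leman.** WL starts from the features and repeatedly refines each node's label by the multiset of its neighbors' labels. The *color* of a node is its sequence of labels over all rounds. The *output* is the multiset of colors. We number the hierarchy so that this test is 2-WL. Since $k$-WL is complete on graphs with at most $k$ nodes, a test that is at least as powerful as every $k$-WL is complete.

**Fragmentations.** A *fragment* is a nonempty node set $f$. Its *type* is the isomorphism class of $G[f]$, and it is *connected* if $G[f]$ is. A *scheme* assigns a set $\mathcal F(G)$ of fragments to every graph, such that every isomorphism $G\to G'$ maps $\mathcal F(G)$ onto $\mathcal F(G')$. It need not be computable. The *overlap* is the largest number of fragments through one node.

**Fragment-WL.** The three tests run WL on an augmented graph.

- $\mathrm{NF}(G)$ appends to each node's feature the multiset of types of the fragments containing it.
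- $\mathrm{FR}(G)$ adds a node for each fragment, labeled by its type and adjacent to its members. Type labels differ from ordinary features.
- $\mathrm{HLG}(G)$ additionally joins intersecting fragments.

For every scheme, the HLG-WL output determines the FR-WL output, since messages between fragment nodes can be discarded. The FR-WL output determines the NF-WL output, since one round delivers the appended features. Lower bounds therefore pass down this hierarchy, and constructions pass up.

## 3. Related work

**Fragment-biased GNNs.** The closest result is Theorem 4.5 of Wollschläger et al. (2024), which uses fragments of size $n$. Bouritsas et al. (2023) obtain universality from substructures of size $n-1$, assuming the reconstruction conjecture. Barceló et al. (2021) and Papp & Wattenhofer (2022) analyze prescribed pattern counts, and Bodnar et al. (2021) analyze prescribed liftings. Franco et al. (2026) learn which cells to select. We know of no earlier bound on fragment size that holds for every selection rule.

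**Lower bounds.** Loukas (2020) uses information arguments to bound the depth and width needed to distinguish graphs. We leave both unrestricted. Our obstacle is symmetry, as in anonymous networks (Angluin, 1980).

**Tools.** Our hard graphs apply the gadgets of Cai, Fürer & Immerman (1992) to a Tanner-type linear system (Tanner, 1981) with Reed–Solomon constraints. Cayley graphs of bounded degree are too few for our purpose: there are only $n^{O(\log n)}$ connected ones (Potočnik et al., 2017). Our upper bound follows the theme that graphs with few induced subgraphs are highly structured (Alon & Bollobás, 1989; Erdős & Hajnal, 1989). The comparison with 3-WL uses two known facts, whose short proofs we recall. Circulants of prime order are determined among circulants by their spectra (Turner, 1967), and random circulants have only small cliques (see Green, 2005, for sharper bounds of this kind).

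## 4. Weisfeiler & Leman Need Large Fragments

A scheme must treat all fragments in an automorphism orbit alike. It can therefore store only one bit per orbit. We exhibit families with too many graphs for these bits to tell apart. All proofs are in Appendix A.

**Theorem 4.1.** *There is $\varepsilon>0$ such that, for all large $n$, the class $\mathcal S_n$ contains $M=2^{\Omega(n^{3/4}/\log^4n)}$ non-isomorphic graphs with the following property. If a scheme selects in them only connected fragments with at most $\varepsilon n^{1/4}/\log^4n$ nodes, then HLG-WL has only $M^{o(1)}$ different outputs on them.*

To see where the exponent comes from, take about $2^N$ graphs with about $N$ nodes and very few orbits, and subdivide each edge $L$ times. A connected fragment of size at most $L$ is now a path or a tree with three legs. This leaves about $L^3$ orbits of fragments in which to store $N$ bits. Setting $L^3=N$ and $n=NL$ gives $L=n^{1/4}$.

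The vocabularies used in practice have no three-legged trees, which gives a stronger bound.

**Theorem 4.2.** *If a scheme selects only rings, paths and cliques and makes HLG-WL complete on $\mathcal S_n$, then it selects a fragment with $\Omega(n^{1/3}/\log^6n)$ nodes in some graph of $\mathcal S_n$.*

Next, we allow fragments of any size, connected or not, and bound their overlap.

**Theorem 4.3.** *Suppose that a scheme makes HLG-WL complete on $\mathcal S_n$. If, on this class, it has overlap at most $c\ge1$ and uses at most $2^w$ types, then*
$$c\,(c+w)=\Omega(n/\log^{23}n).$$
*In particular, constant overlap requires fragments of size $\tilde\Omega(n)$, and a vocabulary of rings, paths and cliques requires overlap $\tilde\Omega(\sqrt n)$.*

Under constant overlap, taking the whole graph as the only fragment is thus optimal up to logarithmic factors. On graphs of unbounded degree, obstacles appear already at 3-WL.

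**Theorem 4.4.** *Consider graphs of arbitrary degree.*

*(a) No scheme that selects only rings, paths and cliques, of any size and overlap, makes NF-WL or FR-WL at least as powerful as 3-WL.*

*(b) Suppose that a scheme makes HLG-WL at least as powerful as 3-WL. For every large prime $n$, there is an $n$-node graph in which it selects the entire node set or has overlap greater than $\sqrt n/2$.*

## 5. A Fragmentation of Near-Optimal Size

Theorem 4.1 is tight up to logarithmic factors, already for the weakest test.

**Theorem 5.1.** *For every fixed $\Delta\ge3$, there is a scheme that selects only connected fragments with $O(n^{1/4}\log^{12}n)$ nodes in $n$-node graphs and makes NF-WL complete on all graphs of maximum degree at most $\Delta$, with arbitrary node features.*

A graph with many fragment types can encode its identity in the set of types selected. We show that any other graph consists of long paths between clusters with short descriptions. A cluster with three long paths attached supplies enough types to describe such a graph. If there is no such cluster, the graph is a chain, and we write its description along its paths.

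Together, Theorems 4.1 and 5.1 give the optimal size of connected fragments on bounded-degree graphs:
$$\tilde\Theta(n^{1/4})\qquad\text{for each of NF-WL, FR-WL and HLG-WL.}$$
Connectedness is essential for this threshold.

**Proposition 5.2.** *If disconnected fragments are allowed, the size in Theorem 5.1 can be reduced to $O(\log^3n)$.*

## 6. Limitations

The schemes of Section 5 rely on exhaustive search and are not practical. They also require bounded degree, and we do not know whether the exponent $1/4$ suffices on all graphs. We do not show that the exponents for rings, paths and cliques are tight. It remains open whether that vocabulary can make HLG-WL complete with unrestricted size and overlap. Finally, our lower bounds are asymptotic worst-case statements and do not predict performance on molecular benchmarks.

## 7. Conclusion

On bounded-degree graphs, selection reduces the size of the connected fragments needed for completeness from linear to $\tilde\Theta(n^{1/4})$, and no further. Higher-level message passing does not change the exponent. With constant overlap, the saving is at most polylogarithmic.

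## References

- Alon, N. and Bollobás, B. Graphs with a small number of distinct induced subgraphs. *Discrete Math.*, 1989.
- Angluin, D. Local and global properties in networks of processors. *STOC*, 1980.
- Barceló, P., Geerts, F., Reutter, J., and Ryschkov, M. Graph neural networks with local graph parameters. *NeurIPS*, 2021.
- Bodnar, C., et al. Weisfeiler and Lehman go cellular: CW networks. *NeurIPS*, 2021.
- Bouritsas, G., Frasca, F., Zafeiriou, S., and Bronstein, M. Improving graph neural network expressivity via subgraph isomorphism counting. *IEEE TPAMI*, 2023.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Dawar, A., Severini, S., and Zapata, O. Descriptive complexity of graph spectra. *Ann. Pure Appl. Logic*, 2019.
- Erdős, P. and Hajnal, A. On the number of distinct induced subgraphs of a graph. *Discrete Math.*, 1989.
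- Franco, J. L., et al. Differentiable lifting for topological neural networks. arXiv:2608.01160, 2026.
- Green, B. Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica*, 2005.
- Loukas, A. How hard is to distinguish graphs with graph neural networks? *NeurIPS*, 2020.
- Papp, P. A. and Wattenhofer, R. A theoretical comparison of graph neural network extensions. *ICML*, 2022.
- Potočnik, P., Spiga, P., and Verret, G. Asymptotic enumeration of vertex-transitive graphs of fixed valency. *J. Combin. Theory B*, 2017.
- Tanner, R. M. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory*, 1981.
- Turner, J. Point-symmetric graphs with a prime number of points. *J. Combin. Theory*, 1967.
- Wollschläger, T., Kemper, N., Hetzel, L., Sommer, J., and Günnemann, S. Expressivity and generalization: Fragment-biases for molecular GNNs. *ICML*, 2024.

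## A. Proofs

### A.1. Symmetry and information: Useful lemmas

We first construct the hard graphs and then bound the number of outputs on their subdivisions.

**Lemma A.1.** *For large $m$, put $I=\binom m{\lfloor m/2\rfloor}\ge 2^m/(m+1)$. There are $2^I$ non-isomorphic connected graphs of maximum degree three, each with at most $m^72^m$ nodes and at most $m^7$ automorphism orbits of nodes.*

*Proof.* **A linear system.** Let $P=\mathbb F_2^m$, with unit vectors $e_i$. Put $t=\lfloor m/2\rfloor$ and $d=m-t+1$. Let $\mathbb K$ be the field with $2^\rho$ elements, where $\rho=\lceil\log m\rceil$. For distinct $a_1,\dots,a_m\in\mathbb K$, let $v_i=(1,a_i,\dots,a_i^{d-1})$. Any $d$ of these vectors form a basis of $\mathbb K^d$. For functions $y_1,\dots,y_m:P\to\mathbb K$, define
$$(Ay)(g)=\sum_{i=1}^m\bigl(y_i(g)+y_i(g+e_i)\bigr)\,v_i .$$

Every $b:P\to\mathbb K^d$ has a unique expansion $b(g)=\sum_{S\subseteq[m]}g^Sb_S$, where $g^S=\prod_{i\in S}g_i$. The operator $y\mapsto y+y(\cdot+e_i)$ sends $g^S$ to $g^{S\setminus\{i\}}$ if $i\in S$, and to zero otherwise. Its image is spanned by the monomials avoiding $i$. Hence
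$$b\in\operatorname{im}A\iff b_S\in W_S:=\operatorname{span}\{v_i:i\notin S\}\ \text{ for all }S.$$
If $|S|<t$, then $W_S=\mathbb K^d$. If $|S|=t$, then $W_S$ is a hyperplane, and we fix $u_S\notin W_S$.

Let $B$ consist of the $2^I$ functions $\sum_{S\in\mathcal T}g^Su_S$, where $\mathcal T$ is any family of $t$-subsets of $[m]$. They are distinct modulo $\operatorname{im}A$. Translating such a function changes only its terms of degree below $t$. Therefore
$$b(\cdot+h)\equiv b\pmod{\operatorname{im}A}\qquad\text{for all }b\in B,\ h\in P.\tag{1}$$

**Incidences.** Fix an $\mathbb F_2$-basis of $\mathbb K$. Then $A$ is a translation-invariant binary matrix with rows $P\times[d\rho]$ and columns $P\times[m\rho]$, and $b$ assigns a bit to each row. The entry in row $(g,i)$ and column $(g',j)$ vanishes unless $g+g'$ has weight at most one. For each row and column satisfying this weight condition, create one *incidence* if the entry is $1$, and two numbered incidences if it is $0$.

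The incidences form a connected bipartite multigraph of minimum degree at least two, and their multiplicities modulo two give $A$. They fall into $J=O(m^3\log^2m)$ translation classes. Since $P$ acts freely on rows and columns, two incidences in the same row or column belong to different classes. Order the incidences of each row and column in a translation-invariant way.

**A labeled graph $Y_b$.** Each incidence becomes a *cell* with twelve nodes: pairs $\mathrm{in}(\sigma)$, $\mathrm{out}(\sigma)$, $\mathrm{tap}(\sigma)$, $\mathrm{rail}(\sigma)$, and four nodes $\mathrm{mid}(\sigma,\alpha)$, where $\sigma,\alpha\in\mathbb F_2$. Add the following edges.

- Within a cell, join $\mathrm{mid}(\sigma,\alpha)$ to $\mathrm{in}(\sigma)$, $\mathrm{tap}(\alpha)$ and $\mathrm{out}(\sigma+\alpha)$. Join $\mathrm{tap}(\alpha)$ to $\mathrm{rail}(\alpha)$.
- For consecutive cells of a column, join their nodes $\mathrm{rail}(\alpha)$.
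- For consecutive cells of a row $r$, join $\mathrm{out}(\sigma)$ of the earlier cell to $\mathrm{in}(\sigma)$ of the later one. Join $\mathrm{out}(\sigma)$ of the last cell to $\mathrm{in}(\sigma+b_r)$ of the first.

The graph is connected and all degrees are two or three. Label each node by its role, one of five, and by the translation class of its cell. The cells are exactly the components of the subgraphs induced by the individual translation classes. Isomorphisms therefore map cells to cells.

We claim that an isomorphism $Y_b\to Y_{b'}$ fixing every cell exists if and only if $b+b'\in\operatorname{im}A$. In a cell $p$, such a map adds a bit $\sigma_p$ on the in-pair and a bit $\alpha_p$ on the tap-pair. The edges inside the cell are preserved precisely when it also adds $(\sigma_p,\alpha_p)$ on the mid-nodes, $\sigma_p+\alpha_p$ on the out-pair and $\alpha_p$ on the rail-pair. The column edges are preserved precisely when $\alpha_p$ is constant on each column, which defines a vector $y$. Bits $\sigma_p$ preserving the edges of row $r$ exist precisely when $\sum_{p\in r}\alpha_p=b_r+b'_r$. These equations say $Ay=b+b'$, which proves the claim.

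Translating all cells by $h$ is an isomorphism $Y_b\to Y_{b(\cdot+h)}$. By (1) and the claim, for $b\in B$ every translation of the cells is induced by an automorphism of $Y_b$. Thus $Y_b$ has at most $12J$ orbits.

Now take any isomorphism $Y_b\to Y_{b'}$ with $b,b'\in B$. After composing with an automorphism, it fixes one cell. It then fixes that cell's predecessor and successor in the row. It also fixes the neighboring cells in the column, since these have different labels. By connectivity it fixes every cell, and the claim gives $b=b'$.

**Removing labels.** Number the labels $1,\dots,5J$. Replace each edge $uv$ by a path $u,u',v',v$. Attach to $u'$ a pendant path whose length is the label of $u$, and do likewise at $v'$. The leaves of the new graph are exactly the ends of these paths, so $Y_b$ and its labels can be recovered. Automorphisms of $Y_b$ extend. The new graph has maximum degree three, $O(J^2)2^m$ nodes and $O(J^2)$ orbits, and $J^2=o(m^7)$. ∎

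Write $X^{(L)}$ for the graph obtained by inserting $L$ nodes into every edge of $X$.

**Lemma A.2.** *Let $X$ range over the graphs with constant features, maximum degree at most three, at most $N$ nodes and at most $K$ orbits. Over all schemes that select in $X^{(L)}$ only connected fragments of size at most $L$, HLG-WL has at most $2^{O(K(L^3+\log N))}$ outputs on the graphs $X^{(L)}$. For rings, paths and cliques, $L^3$ can be replaced by $L^2$.*

*Proof.* Call the nodes of $\mathrm{HLG}(X^{(L)})$ *items*. For a node $v$ of $X$, the *star* $S(v)$ consists of $v$ and the nodes inserted into its edges. An item contains at most one node of $X$. It lies in exactly one star if it contains such a node, and in exactly two otherwise.

Choose a representative of each orbit of $X$. Number the representatives and the edges at each of them. A node in the star of a representative then has coordinates, namely an edge number and a distance from the center. For every node $w$ of $X$, fix an automorphism $\gamma_w$ that sends $w$ to its representative $w^*$. By permutation invariance, $\gamma_w$ extends to an automorphism of the augmented graph.

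The *record* lists, for every representative $v$:

1. its degree and the size of its orbit;
2. for each numbered edge $vw$, the number of $w^*$ and the number of the edge $\gamma_w(vw)$ at $w^*$;
3. the selected fragments inside $S(v)$, in coordinates.

A star has $O(L^3)$ connected subsets, so the record takes $O(K(L^3+\log N))$ bits. Only $O(L^2)$ of these subsets are paths. None is a ring or a clique with more than two nodes.

We show by induction on the round that the record determines the WL label of every item $x$ in the star of a representative $v$. The initial label can be read from the coordinates. For the induction step, the neighbors of $x$ inside $S(v)$ are known from the record.

Every other neighbor $y$ of $x$ equals or contains exactly one neighbor $w$ of $v$ in $X$, and it lies in $S(w)$. Whether $x$ and $y$ are adjacent depends only on their kinds (node or fragment) and their parts on the subdivided edge $vw$. The map $\gamma_w$ is a label-preserving bijection from the items containing $w$ to those containing $w^*$. The record lists the latter items together with their parts on the edge $\gamma_w(vw)$, and it determines their labels by induction. It therefore determines the multiset of labels around $x$.

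Finally, count these items with weight $1$ or $1/2$, according to whether they lie in one star or two, and multiply by the orbit size of $v$. This gives the multiplicity of every color, so the record determines the output. ∎

### A.2. Lower bounds

**Proof of Theorem 4.1.** Let $m$ be largest with $3m^42^{4m/3}\le n$, and put
$$L=\lfloor2^{m/3}/m^3\rfloor=\Theta(n^{1/4}/\log^4n).$$
Take the $M=2^I$ graphs $X^{(L)}$ with $X$ from Lemma A.1. Each has at most $3Lm^72^m\le n$ nodes, and $I=\Omega(n^{3/4}/\log^4n)$.

The original nodes of $X^{(L)}$ are those whose distance from a node of degree three is divisible by $L+1$. Hence these graphs are pairwise non-isomorphic. By Lemma A.2, the logarithm of the number of outputs is
$$O\bigl(m^7(L^3+m)\bigr)=O(2^m/m^2)=o(I).\qquad∎$$

**Proof of Theorem 4.2.** Let $m$ be largest with $3m^22^{3m/2}\le n$, and put $L=\lfloor2^{m/2}/m^5\rfloor=\Omega(n^{1/3}/\log^6n)$. The $2^I$ graphs $X^{(L)}$ again lie in $\mathcal S_n$. If all their fragments had size at most $L$, the logarithm of the number of outputs would be $O(m^7(L^2+m))=o(I)$. This contradicts completeness. ∎

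**Proof of Theorem 4.3.** We may assume $c\le n$. Let $m$ be largest with $m^72^m\le n$, and use the graphs of Lemma A.1 without subdivision. Here $I=\Omega(n/\log^8n)$.

Every orbit of fragments has a member through one of at most $m^7$ representative nodes. The automorphisms of $X$ therefore have $r\le(c+1)m^7$ orbits on the nodes of $\mathrm{HLG}(X)$. By induction on the rounds, the output is determined by the sizes and initial labels of these orbits, together with the number of neighbors that a node of one orbit has in another. This data takes
$$O(r^2\log n+rw)=O\bigl(c(c+w)\log^{15}n\bigr)$$
bits. Completeness requires at least $I$ bits, which gives the inequality.

Fragments with at most $s$ nodes have $2^{O(s\log s)}$ types on $\mathcal S_n$, while rings, paths and cliques have $O(n)$ types. The two consequences follow. ∎

**Proof of Theorem 4.4.** For a large prime $n$, consider the $2^{(n-1)/2}$ sets $S=-S\subseteq\mathbb Z_n\setminus\{0\}$. Let $G_S$ be the graph on $\mathbb Z_n$ that joins $x$ and $y$ when $x-y\in S$.

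Its eigenvalues are $|S|$, which is the largest, and $\sum_{x\in S}\zeta^{jx}$ for $j\ne0$, where $\zeta=e^{2\pi i/n}$. The numbers $\zeta,\dots,\zeta^{n-1}$ are linearly independent over $\mathbb Q$. Hence $G_S$ and $G_{S'}$ are cospectral only if $S'=jS$ for some $j\neq0$. Graphs that 3-WL does not distinguish are cospectral (see Dawar et al., 2019). Each 3-WL class thus contains fewer than $n$ of the graphs $G_S$.

Under any scheme, all original nodes of $G_S$ share one label in every round, because translations are automorphisms.

*(a)* Put $u=\lceil2\log n\rceil+3$. Call $U\subseteq\mathbb Z_n$ a *Sidon set* if its differences $x-y$ with $x\ne y$ are distinct. A Sidon set $U$ can be extended by any $z$ with $z\notin U+U-U$ and $2z\notin U+U$. So every set of $2u^3$ elements contains a Sidon set of size $u$.

For uniformly random $S$, such a Sidon set is a clique or an independent set with probability $2^{1-\binom u2}$. Since $n^u2^{1-\binom u2}<1/2$, at least half of the graphs $G_S$ have no clique or independent set of size $2u^3$. Their induced rings, paths and cliques have at most $s=O(\log^3n)$ nodes.

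On these graphs, the FR-WL output is determined by the degree and the number of selected fragments of each type. Indeed, a fragment's label depends only on its type and the common label of the original nodes, and all original nodes lie in equally many fragments of each type. There are thus at most $n(n^s+1)^{3s}=2^{O(\log^7n)}$ outputs, whereas 3-WL has $2^{\Omega(n)}$.

*(b)* Suppose that, in all graphs $G_S$, the overlap is at most $\sqrt n/2$ and no fragment is $\mathbb Z_n$. As $n$ is prime, a fragment $f$ has $n$ distinct translates, which cover every node $|f|$ times. Representatives $f_1,\dots,f_r$ of the translation classes therefore satisfy $\sum_i|f_i|\le\sqrt n/2$.

The HLG-WL output is determined by the degree, the sets $f_i$ and their types. This data takes at most $O(\sqrt n\log n)+\sum_i\binom{|f_i|}2\le n/8+o(n)$ bits. But 3-WL has $2^{n/2-o(n)}$ outputs. ∎

### A.3. Upper bounds

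Constants may now depend on $\Delta$. We assume that $n$ is large. For the finitely many remaining values, the scheme selects each component whole. We use the parameters
$$\lambda=\lceil3\log n\rceil,\qquad \kappa=C\lambda^6,\qquad \ell=\lceil n^{1/4}\lambda^5\rceil,\qquad R=4\kappa\ell,\qquad s=2\lambda R,$$
where the integer $C=C(\Delta)$ comes from Lemma A.3. Note that $s=O(n^{1/4}\log^{12}n)$.

**Reduction to components.** A color determines the node's feature and the multiset of its neighbors' colors. It therefore determines the set of all colors in the node's component. For NF-WL, we call this set the *palette* of the component. An NF-WL color also determines the ordinary WL color.

Fix $n$ and a set $\Sigma$ of at most $n$ ordinary WL colors, numbered arbitrarily. Let $\mathcal H$ be the set of isomorphism classes of connected graphs with at most $n$ nodes, degree at most $\Delta$ and all colors in $\Sigma$. Then $|\mathcal H|\le2^{O(n\log n)}\le2^{n^2}$.

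It suffices to select an automorphism-invariant set of fragments in each $H\in\mathcal H$ so that *all palettes are different*. Given a graph $G$ with $n$ nodes and color set $\Sigma$, apply this selection to each component. This is permutation invariant. The NF-WL output reveals $n$ and $\Sigma$. Each color then identifies its component, and the multiplicities give the number of copies.

Let $\tau(H)$ be the number of types of connected fragments with at most $s$ nodes in $H$. A palette reveals which types were selected. By selecting all copies of a set of types, we see that
$$H\text{ can realize at least }2^{\tau(H)}\text{ palettes.}\tag{2}$$
Call $H$ *rich* if $\tau(H)\ge n^2$, and *poor* otherwise. A *branch node* is a node of degree at least three.

**Lemma A.3.** *In a poor graph, every ball of radius $R$ contains at most $\kappa$ branch nodes.*

*Proof.* Let $T$ be a breadth-first tree of the ball, rooted at its center. Each type can be rooted in at most $n$ ways, and $2^\lambda\ge n^3$. So a poor graph cannot have $2^\lambda$ non-isomorphic rooted connected induced subgraphs with at most $s$ nodes.

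We use this three times, always with subgraphs of at most $2\lambda R=s$ nodes. If a node set is closed under taking parents in $T$, distances from the root in its induced subgraph equal depths in $T$.

*(i) A path from the root in $T$ has at most $3\lambda+1$ branch nodes of $H$.* Otherwise, choose $\lambda$ interior branch nodes whose depths differ pairwise by at least three. The path is induced, so each has a neighbor off the path. Add any subset of these neighbors to the path. The neighbor chosen at depth $i$ has distance $i-1$, $i$ or $i+1$ from the root in the resulting subgraph. These ranges are disjoint, so the number of nodes at each distance reveals the subset. This gives $2^\lambda$ rooted types.

*(ii) The leaves of $T$ occupy fewer than $\lambda$ depths.* Otherwise, take the paths to $\lambda$ leaves of different depths, and delete any subset of these leaves. Again the number of nodes at each distance reveals the subset.

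*(iii) Each level of $T$ has $O(\lambda^4)$ nodes.* Call a node *heavy* if its subtree has at least $\lambda$ nodes. Suppose that level $i$ has $\lambda(\Delta\lambda+1)$ heavy nodes. Below each, choose a tree with exactly $\lambda$ nodes that has the heavy node as its top. These trees are disjoint, and each is adjacent in $H$ to at most $\Delta\lambda$ others. So $\lambda$ of them are pairwise non-adjacent.

Trim these to sizes $1,\dots,\lambda$, keeping their tops. Take all proper ancestors of the tops, together with any subset of the trimmed trees. The component sizes among the nodes at distance at least $i$ reveal the subset, which is a contradiction.

Each level therefore has $O(\lambda^2)$ heavy nodes. If the root is not heavy, then $T$ has fewer than $\lambda$ nodes. Otherwise, assign each non-heavy node to its nearest heavy ancestor. That ancestor is fewer than $\lambda$ levels higher and receives at most $\Delta\lambda$ nodes. This proves (iii).

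By (ii) and (iii), $T$ is a union of $O(\lambda^5)$ paths from the root. By (i), it contains $O(\lambda^6)$ branch nodes, with a constant depending only on $\Delta$. ∎

If $H$ has a branch node, its *threads* are the components left after deleting all branch nodes. They are paths. Along a path whose inner nodes have degree two, the first two colors determine all the others.

**Lemma A.4.** *There are at most $2^D$ poor graphs in $\mathcal H$, where $D=O(\lambda n/\ell)$.*

*Proof.* A path or cycle is determined by its length and two consecutive colors, taken at an end in the case of a path. A graph with $\beta\ge1$ branch nodes is determined by the following $O(\beta\lambda)$ bits:

- the colors of the branch nodes and the edges between them;
- for each of the at most $\Delta\beta$ threads, its length, its attachments and the color of its first node, counted from an attached end.

In a poor graph, choose a maximal set of nodes with pairwise distances greater than $R$. If it has more than one member, the balls of radius $\lfloor R/2\rfloor$ around its members are disjoint and have at least $R/2$ nodes each. In either case it has at most $2n/R$ members. Their balls of radius $R$ cover the graph, so Lemma A.3 gives $\beta\le2\kappa n/R=n/(2\ell)$. ∎

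Let $H$ be poor and have a branch node. A thread is *long* if it has at least $3\ell$ nodes. The *clusters* are the components left after deleting the long threads. A *port* is an edge between a cluster and a long thread.

A cluster has at most $\kappa$ branch nodes. Otherwise, $\kappa+1$ of them would lie within distance $3\ell\kappa\le R$ of one of them, contradicting Lemma A.3. So a cluster has at most $3\Delta\kappa\ell$ nodes. As in Lemma A.4, it has a description of $O(\kappa\lambda)$ bits.

**Lemma A.5.** *If a poor graph $H$ has a cluster with at least three ports, then $\tau(H)\ge D$.*

*Proof.* Fix three ports of the cluster. For $(a_1,a_2,a_3)\in[\ell]^3$, add to the cluster the first $a_j$ thread nodes beyond the $j$-th port, and one node beyond every other port. Pieces taken from the two ends of a long thread are disjoint and non-adjacent.

The resulting fragment is connected and has at most $4\Delta\kappa\ell\le s$ nodes. Its branch nodes are those of the cluster, so it has at most $\Delta\kappa$ threads. Three of them have sizes $a_1,a_2,a_3$. Each type therefore arises from at most $(\Delta\kappa)^3$ triples. Hence $\tau(H)=\Omega(\ell^3/\lambda^{18})$, which exceeds $D=O(\lambda n/\ell)$ because $\ell^4\ge n\lambda^{20}$. ∎

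Call the remaining poor graphs *chains*. They are paths, cycles, or graphs in which every cluster has at most two ports.

**Lemma A.6.** *The chains in $\mathcal H$ admit automorphism-invariant selections of connected fragments of size at most $s$ with pairwise different palettes.*

*Proof.* Let $H$ be a chain with $h$ nodes. There are four cases.

1. If $H$ is a path, select nothing. Following the colors from an end determines $H$.
2. If $H$ is not a path and $h\le s$, select the whole node set. Its type determines $H$.
3. If $H$ is a cycle and $h>s$, select all subpaths with $j$ nodes whenever the $j$-th binary digit of $h$ is $1$, for $j\ge1$. The palette reveals $h$, and the colors then determine $H$.
4. If $H$ has a branch node and $h>s$, select single nodes as described below.

The palette reveals which case applies. Only Case 2 selects a fragment that is not a path, and the other cases differ in the degrees that occur.

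In Case 4, there is a long thread, since a cluster has at most $s$ nodes. Clusters and long threads alternate along a line or around a circle. Number the automorphism orbits of ports. For one port $e$ of each orbit, form a binary word that contains:

- $h$ and the orbit number of $e$;
- a description of the cluster at $e$, with the endpoint of $e$ marked;
- the endpoint and orbit number of the cluster's other port, if there is one;
- the length and first color of the thread beyond $e$, and the orbit number of the port at its far end, if there is one.

This takes $O(\kappa\lambda)$ bits, which we pad to exactly $\ell$ bits. Give the same word to all ports of the orbit. Select the $j$-th thread node beyond a port as a fragment exactly when bit $j$ of its word is $1$. The selection is automorphism invariant, and the words at the two ends of a thread do not overlap.

From the palette, we can follow each thread from a branch node and read its length and its selected nodes. The palette thus determines the set of words. Starting at any word, the orbit numbers let us list the successive clusters and threads in both directions, together with their attachments. If the listing ends, it is $H$. Otherwise $H$ is circular, and it is obtained by closing the sequence after exactly $h$ nodes. So the palette determines $H$. ∎

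**Proof of Theorem 5.1.** First assign palettes to the chains by Lemma A.6. Then process the other poor graphs one at a time. By (2) and Lemma A.5, each can realize at least $2^D$ palettes. By Lemma A.4, fewer than $2^D$ are already in use, so we can choose a new one.

Finally, process the rich graphs. Each can realize at least $2^{n^2}\ge|\mathcal H|$ palettes, so a new one is again available. All palettes are now different, and all fragments are connected and have at most $s$ nodes. ∎

**Proof of Proposition 5.2.** We use the same reduction, with every fragment inside one component. Put $q=\lambda(\Delta\lambda+1)$. If $H\in\mathcal H$ has at most $\Delta\lambda q=O(\log^3n)$ nodes, select it whole. These palettes are pairwise different.

Otherwise, take a rooted spanning tree of $H$. Repeatedly remove the subtree of a deepest node whose subtree has at least $\lambda$ nodes. Each step removes at most $\Delta\lambda$ nodes, so we obtain $q$ disjoint connected sets. Trim each to exactly $\lambda$ nodes.

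As in Lemma A.3, $\lambda$ of these sets are pairwise non-adjacent. Trim those to connected sets of sizes $1,\dots,\lambda$. Their nonempty unions have $2^\lambda-1\ge n^2$ different types, each with at most $\lambda^2$ nodes. Thus $H$ can realize at least $|\mathcal H|$ palettes, and we choose an unused one. ∎
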